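\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\OPT}{\operatorname{\text{\textsc{opt}}}}
\newcommand{\Vol}{\operatorname{\text{\textsc{vol}}}}
\newcommand{\costs}{\operatorname{\text{\textsc{costs}}}}
\newcommand{\sur}{\operatorname{\text{\textsc{sur}}}}
\newcommand{\alg}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Tight Migration Bounds for Dynamic Hypercube Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The framework of Berndt, Dreismann, Grage, Jansen and Knof packs arriving and
departing $d$-dimensional hypercubes into bins or into a strip with asymptotic
competitive ratio $1+\epsilon$. Its amortized migration factor, measured in
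volume, is $O(2^d/\epsilon)$. We prove that this is optimal in both parameters
at once: in every dimension and for every $0<\epsilon\le 1/20$, every
$(1+\epsilon)$-competitive algorithm, even a randomized one, has migration
factor $\Omega(2^d/\epsilon)$. The exponential term is caused by the departures,
as we show that migration factor $O(d^2/\epsilon)$ suffices without them. The
term $1/\epsilon$ is not. For all sufficiently small $\epsilon$, we prove an
amortized lower bound of $\Omega(1/\epsilon)$ that uses insertions only and
holds in every dimension, in particular for classical Bin Packing and Strip
Packing.
\end{abstract}

\section{Introduction}
A packing that is close to optimal can become poor after a few items have
arrived or departed. An online algorithm that wants to stay within a factor of
$1+\epsilon$ of the optimum thus has to move items from time to time. Its
\emph{amortized migration factor} is the volume that it moves per unit of volume
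that arrives or departs. The central question in this model is how large this
factor has to be.

Berndt, Dreismann, Grage, Jansen and Knof~\cite{BDGJK} gave a general upper
bound. Suppose that new items can always be packed online at a cost of $\beta$
times their volume, plus a constant. Then one can wait until an
$O(\epsilon/\beta)$ fraction of the volume has changed and repack everything
with an offline algorithm. For hypercubes, this gives ratio $1+\epsilon$, both
in bins and in a strip. The migration factor is stated as $O(1/\epsilon)$
in~\cite{BDGJK}, as the dimension $d$ is treated as a constant. But a cube of
side length slightly above $1/2$ has volume about $2^{-d}$, and no two such
cubes share a bin. Hence $\beta=\Theta(2^d)$, and the migration factor is
$O(2^d/\epsilon)$.

It is natural to suspect that the term $2^d$ is only the price of repacking
blindly. The cubes responsible for it occupy an exponentially small part of
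their bins, so there seems to be little reason to move much volume on their
account. In this paper, we show that the suspicion is wrong. We construct an
instance with $\Theta(N)$ bins in which the arrival or departure of
$O(\epsilon N)$ such cubes forces every $(1+\epsilon)$-competitive algorithm to
move volume $\Omega(N)$. Up to an absolute constant, nothing is better than
repacking everything.

\subsection{Related Works}
The migration factor goes back to Sanders, Sivadasan and Skutella~\cite{SSS}. In
their \emph{worst-case} version, unused migration cannot be saved for later. We
call a problem \emph{static} if items only arrive and \emph{dynamic} if they may
also depart. The following results are closest to ours.
\begin{itemize}
\item For static Bin Packing, Epstein and Levin~\cite{EL09} obtained ratio
  $1+\epsilon$ with a worst-case migration factor depending only on $\epsilon$.
  Berndt, Jansen and Klein~\cite{BJK} proved a lower bound of
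  $\Omega(1/\epsilon)$ on the worst-case factor. Their argument uses arriving
  items that are too small to pay for moving a large item, so it does not apply
  to amortized migration.
\item For dynamic Bin Packing, Gupta \emph{et al.}~\cite{GGKW} (see also
  Feldkord \emph{et al.}~\cite{FFGGKRW}) showed that amortized migration factor
  $O(1/\epsilon)$ suffices and that $\Omega(1/\epsilon)$ is needed for
  infinitely many $\epsilon$. Their item sizes come from the Sylvester sequence,
  and their input alternates between two instances by inserting and removing
  items of size about $\epsilon$. We take the idea of such an alternation from
  their work.
\item For static Hypercube Packing in fixed dimension, Epstein and
  Levin~\cite{EL13} gave an approximation scheme with bounded worst-case
  migration. For static Strip Packing of rectangles, Jansen \emph{et
  al.}~\cite{JKKL} showed that bounded worst-case migration cannot beat ratio
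  $4/3$, and they obtained ratio $1+\epsilon$ with amortized migration
  polynomial in $1/\epsilon$. The latter bound was reduced to $O(1/\epsilon)$
  in~\cite{BDGJK}.
\end{itemize}
We also use several known ideas. Lemma~\ref{lem:round} is a form of the
conservative scales of Fekete and Schepers~\cite{FS}. Packings in which cubes of
different sizes interlock were used by Kohayakawa, Miyazawa and
Wakabayashi~\cite{KMW} for lower bounds on bounded space algorithms. Chains of
constraints that multiply a change at each step are the usual way to obtain
highly sensitive integer programs, see e.\,g.~\cite{BJL}.

\subsection{Our Results}
We consider Hypercube Packing in dimension $d\ge1$ and Hypercube Strip Packing
in dimension $d\ge2$. For both problems, the best amortized migration factor of
an algorithm with asymptotic ratio $1+\epsilon$ satisfies the following bounds.
All hidden constants are absolute, and we have not tried to optimize them.
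\begin{center}
\begin{tabular}{lll}
 & lower bound & upper bound\\\hline
dynamic, $\epsilon\le 1/20$ & $\Omega(2^d/\epsilon)$, Theorem~\ref{thm:dynamic}
  & $O(2^d/\epsilon)$, \cite{BDGJK}\\
static, $\epsilon<2^{-15}$ & $\Omega(1/\epsilon)$, Theorem~\ref{thm:static}
  & $O(d^2/\epsilon)$, Theorem~\ref{thm:upper}
\end{tabular}
\end{center}
The first line is our main result. Together with the second line, it shows that
departures make these problems exponentially more expensive. The static lower
bound strengthens the bounds of~\cite{BJK} and~\cite{GGKW} already for $d=1$: it
allows amortization, needs no departures, and holds for all small $\epsilon$.
The static bounds match for fixed $d$, but we do not determine their exact
dependence on $d$.

The lower bounds hold for randomized algorithms with unlimited running time and
an arbitrary additive constant. They remain true if moving a cube inside its
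bin, or horizontally inside the strip, is free.

\section{Lower Bounds for Amortized Migration: A Framework}

\subsection{Preliminaries}
An \emph{instance} $I$ is a finite multiset of $d$-dimensional cubes of side
length at most $1$. We write $\Vol(I)$ for its volume and $n_s(I)$ for the
number of its cubes of side length $s$. Cubes are packed axis-parallel and with
disjoint interiors. In \emph{Hypercube Packing}, they are packed into unit cubes
(\emph{bins}), and the cost is the number of non-empty bins. In \emph{Hypercube
Strip Packing}, they are packed into $[0,1]^{d-1}\times[0,\infty)$, and the cost
is the height of the packing. The minimum cost is $\OPT(I)$.

In the online versions, we start with the empty instance, and one cube arrives
or departs at each time. An algorithm is \emph{$(1+\epsilon)$-competitive} if
its cost on the current instance $I$ is always at most
$(1+\epsilon)\OPT(I)+\kappa$, where $\kappa$ may depend on $d$ and $\epsilon$
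but not on the input. It has \emph{migration factor} $\mu$ if, at every time,
the total volume moved so far is at most $\mu$ times the total volume of all
arrivals and departures so far. For a randomized algorithm, both bounds are
required in expectation on every fixed input. In our lower bounds, a cube only
counts as moved if its bin (or its height in the strip) changes. In the upper
bounds, every change of position counts.

An online algorithm for the static problem is \emph{flexible with ratio $\beta$}
if it extends any given packing by arriving cubes $J$ at an additional cost of
at most $\beta\Vol(J)$ plus a constant. The main theorem of~\cite{BDGJK}
combines such an algorithm with an offline asymptotic approximation scheme. For
every $0<\epsilon'\le1/2$, the result is a dynamic algorithm with ratio
$1+O(\beta\epsilon')$ and migration factor $O(1/\epsilon')$. Such schemes exist
for both of our problems~\cite{BCKS,Harren}, and~\cite{BDGJK} provides
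$\beta=2^{2d}/(2^d-1)$ for bins and $\beta=2^d$ for the strip. Choosing
$\epsilon'=\Theta(\epsilon/\beta)$ gives the following.

\begin{theorem}[\cite{BDGJK}; see \cite{GGKW} for $d=1$]\label{thm:known}
For $0<\epsilon\le 1$, both dynamic problems have a $(1+\epsilon)$-competitive
algorithm with migration factor $O(2^d/\epsilon)$.
\end{theorem}

\subsection{The General Framework}
We first reduce our task to a statement about offline packings. By working with
fractional packings, we can handle bins, strips and randomization together.

\begin{definition}
A \emph{pattern} is a possibly empty multiset of cubes that fits into one bin. A
\emph{fractional packing} $z$ of $I$ gives each pattern $B$ a weight $z_B\ge0$
such that $\sum_B z_B\,n_s(B)=n_s(I)$ for all $s$. We set
$\costs(z)=\sum_B z_B$. We call $z$ \emph{$\eta$-good} if
$\costs(z)\le(1+\eta)\OPT(I)$, where $\OPT(I)$ is the minimum number of bins.
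\end{definition}

To show that two packings are far from each other, we measure how much they mix
two particular types of cubes.

\begin{definition}
A \emph{mixing function} for two side lengths $s_1,s_2$ has the form
\[
 \phi(B)=\min\{\omega_1 n_{s_1}(B),\ \omega_2 n_{s_2}(B)\}
 \qquad\text{with } 0<\omega_i\le 3s_i^d .
\]
We write $\Phi(z)=\sum_B z_B\phi(B)$. Two non-empty instances $I\subseteq I'$
are \emph{$(\eta,\Delta)$-apart} if there is a mixing function such that
$I'\setminus I$ has no cube of side length $s_1$ or $s_2$, and
$|\Phi(z)-\Phi(z')|\ge\Delta$ for all $\eta$-good fractional packings $z$ of $I$
and $z'$ of $I'$.
\end{definition}

\begin{theorem}\label{thm:framework}
Let $I_0\subsetneq I_1\subsetneq\dots\subsetneq I_k$ be instances of
$d$-dimensional cubes with rational side lengths such that consecutive instances
are $(\eta,\Delta)$-apart. Let $\epsilon<\eta$, and let $\alg{A}$ be a possibly
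randomized $(1+\epsilon)$-competitive algorithm with migration factor $\mu$ for
$d$-dimensional Hypercube Packing or for $(d+1)$-dimensional Hypercube Strip
Packing.
\begin{enumerate}[label=(\alph*)]
\item In the static case, $\mu\ge k\Delta/(3\Vol(I_k))$.
\item In the dynamic case, $\mu\ge\Delta/(3\Vol(I_1\setminus I_0))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$ be a large integer such that $R/s$ is an integer for every side length
$s$ that occurs. For bins, let $I^R$ consist of $R$ copies of $I$. For the
strip, obtain $I^R$ by replacing each cube of side length $s$ by $R/s$ cubes of
dimension $d+1$ and side length $s$. In both cases, $\Vol(I^R)=R\Vol(I)$ and
$\OPT(I^R)\le R\OPT(I)$. For the strip, the latter follows by turning each bin
into a slab of height $R$, with one column for each of its cubes.

Costs: A solution of $I_j^R$ defines a fractional packing $z^j$ of $I_j$ as
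follows. For bins, $Rz^j_B$ is the number of used bins with content $B$. For the
strip, $Rz^j_B$ is the measure of the set of heights below the top of the
packing at which the horizontal cross-section is $B$. In both cases, the
solution has cost $R\costs(z^j)$. Apply this to a solution of $\alg{A}$. The
expectation $\mathbb{E}z^j$ is again a fractional packing of $I_j$, and its cost
is at most $(1+\epsilon)\OPT(I_j)+\kappa/R$. It is thus $\eta$-good if $R$ is
large enough.

Migration: Suppose that the input passes from $I_j^R$ to $I_{j+1}^R$, or back,
by inserting or removing the difference. The two solutions contain the same
cubes of side lengths $s_1$ and $s_2$. Let $V$ be the volume of those among them
whose bin or height differs, and delete these cubes from both solutions.
Afterwards, both solutions have the same value of $\Phi$. Deleting a cube of
side length $s_i$ never increases $R\Phi$. It decreases $R\Phi$ by at most
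$\omega_i$ for bins and by at most $s_i\omega_i$ for the strip, hence by at most
three times its volume. So $|\Phi(z^j)-\Phi(z^{j+1})|\le3V/R$. As $\Phi$ is
linear in $z$, taking expectations gives $\mathbb{E}V\ge R\Delta/3$.

For (a), present $I_0^R,\dots,I_k^R$ in this order. The expected migration is at
least $kR\Delta/3$ and the inserted volume is $R\Vol(I_k)$. For (b), insert
$I_0^R$, and then alternately insert and remove fresh copies of
$(I_1\setminus I_0)^R$. After $t$ such phases, we have
$tR\Delta/3\le\mu R\,[\Vol(I_0)+t\Vol(I_1\setminus I_0)]$. Now let $t\to\infty$.
\end{proof}

\section{Cubes Close to a Grid}\label{sec:grid}
All our instances are built from four kinds of cubes. Fix $d\ge1$ and let
\[
 c=d+1,\qquad m=2c+1,\qquad \sigma=\frac1{10m}.
\]
In all lower bound constructions, we scale lengths such that a bin has side
length $m+\sigma$. Volumes are still measured as fractions of a bin. Each cube
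has an integral \emph{nominal} side length that is close to its real one.
\begin{center}
\begin{tabular}{llll}
kind & side length & nominal & volume\\\hline
\emph{small}, with \emph{deficit} $y\in[0,2\sigma]$ & $1-y$ & $1$ & $\ge m^{-d}/3$\\
\emph{medium} & $c+\sigma$ & $c$ & $\ge 2^{-d}/3$\\
\emph{big} & $c+1+\sigma$ & $c+1$ & $\le 3\cdot2^{-d}$\\
\emph{huge}, with \emph{excess} $x\in(0,2\sigma]$ & $m-2+\sigma+x$ & $m-2$ & $\ge1/3$
\end{tabular}
\end{center}
The volume bounds follow from $(1-3\sigma)^d\ge1/3$, $(1-2/m)^d\ge 1/e$ and
$(1+2/m)^d\le e$. A small cube with deficit $0$ is called \emph{plain}. Two
cubes in one bin have total side length at most $m+\sigma$, and $m-2\ge c+1$.
Hence \emph{a big or huge cube shares its bin only with small cubes}.

We will often use the numbers $K=(m-1)^d-(m-2)^d$ and $G=m^d-(m-1)^d$. As
$K\ge d(m-2)^{d-1}\ge(m-2)^d/3$ and $m=2d+3$, we have
\begin{equation}\label{eq:est}
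 \tfrac19 m^d\le K\le G\le m^d,\qquad (m+1)^d\le\sqrt e\,m^d\le\tfrac53m^d,
 \qquad (c+1)^d\le\tfrac35m^d .
\end{equation}

In a packing, a cube $Q$ \emph{precedes} $Q'$ in direction $i$ if the upper end
of $Q$ in coordinate $i$ is at most the lower end of $Q'$. They are
\emph{separated} in direction $i$ if one precedes the other. Any two cubes of a
packing are separated in some direction.

\begin{lemma}\label{lem:round}
Give each cube $Q$ of a packed bin a positive integer $\ell(Q)$. Suppose that
$\sum_{Q\in X}\ell(Q)\le M$ for every set $X$ of these cubes with total side
length at most $m+\sigma$. Then cubes of side lengths $\ell(Q)$ can be packed at
integral positions into $[0,M]^d$ such that all precedences of the original
packing are preserved.
\end{lemma}
\begin{proof}
Let the new lower end of $Q$ in coordinate $i$ be the maximum of
$\sum_j\ell(Q_j)$ over all sequences $Q_1,\dots,Q_k,Q$ with $k\ge0$ in which
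each cube precedes the next one in direction $i$. Such a sequence has total side
length at most $m+\sigma$, so the new upper end is at most $M$. If $Q$ precedes
$Q'$, every sequence for $Q$ extends to one for $Q'$. Thus all precedences are
preserved, and the new cubes do not overlap.
\end{proof}

As $(m+1)(1-2\sigma)>m+\sigma$, the lemma applies to the nominal side lengths
with $M=m$. We call the result the \emph{rounded packing} and index its unit
\emph{cells} by $\{1,\dots,m\}^d$. An uncovered cell is a \emph{hole}. The
number of holes is $m^d$ minus the sum of the $d$th powers of the nominal side
lengths, so it only depends on the pattern. The deficit of a cell is the deficit
of the small cube in it, and a hole has deficit $\infty$.

We first list the patterns that our good packings will use.

\begin{lemma}\label{lem:patterns}
Each of the following multisets can be completed by plain cubes to a pattern
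without holes:
\begin{enumerate}[label=(\alph*)]
\item one big cube;
\item one huge cube with excess $x$, together with $K$ cubes with deficit $y$
  and $K$ cubes with deficit $y'$, where $y+y'\ge x$;
\item $2^d$ medium cubes and $G$ cubes with deficit $\sigma$;
\item $2^{d-1}$ medium cubes.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), cut each axis at $\sigma+1,\dots,\sigma+m-1$. This gives $m^d$
boxes, each of which can hold a plain cube. A big cube at the origin fills
exactly $(c+1)^d$ boxes. A huge cube at the origin fills $(m-2)^d$ boxes and
reaches into the $K$ boxes $v$ whose largest index is $m-1$. For each such $v$,
choose $i$ with $v_i=m-1$ and pair $v$ with $v+e_i$. These pairs are disjoint,
as $i$ is the only direction in which $v+e_i$ has index $m$. The part of a pair
that lies beyond the huge cube in direction $i$ has length $2-x$, so it holds
two cubes with deficits $y$ and $y'$.

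For (c), cut each axis into pieces of lengths $c+\sigma$, $1-\sigma$,
$c+\sigma$, and cut both outer pieces into $c$ equal parts. Put the medium cubes
into the corners. Each of the $m^d-(2c)^d=G$ other boxes holds a cube of side
length $1-\sigma$.

For (d), index the corners of the bin by $u\in\{0,1\}^d$ and put the medium
cubes into the corners with even $\sum_i u_i$. For $v\in\{1,\dots,m\}^d$, choose
a corner $u$ with odd sum such that $u_i=0$ whenever $v_i\le c$, and $u_i=1$
whenever $v_i\ge c+2$. This is always possible if some $v_i$ equals $c+1$, so it
fails for exactly $2^{d-1}c^d$ vectors $v$. For all other $v$, place a plain
cube at $\prod_i[v_i-1+u_i\sigma,\ v_i+u_i\sigma]$. It lies in the cube of side
length $c+1$ at corner $u$. As $(c+1)+(c+\sigma)=m+\sigma$, it is separated from
each medium cube in a direction in which their corners differ. Finally, consider
two plain cubes $v,v'$ with corners $u,u'$. If $v_i<v'_i$, then $u_i\le u'_i$,
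so they are separated in direction $i$.
\end{proof}

The next two lemmas show that the deficits in (c) and (b) are really needed.

\begin{lemma}\label{lem:medium}
If a pattern has $2^d-k$ medium cubes, then $k\ge0$, and the pattern has at most
$k(c+1)^d$ small cubes with deficit less than $\sigma$.
\end{lemma}
\begin{proof}
Remove all other cubes. Set $\ell=c+1$ for the medium cubes and $\ell=1$ for the
remaining small cubes. Consider a set of total side length at most $m+\sigma$.
If it has two medium cubes, these leave length $1-\sigma$, so it contains
nothing else. Otherwise, its $\ell$-sum exceeds its nominal length by at most
$1$. Hence Lemma~\ref{lem:round} applies with $M=m+1=2(c+1)$, and the claim
follows by comparing volumes.
\end{proof}

\begin{lemma}\label{lem:shell}
Suppose that a bin contains a huge cube with excess $x$. The cells not covered
by it in the rounded packing can be partitioned into $K$ \emph{blocks}, each of
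which contains two cells whose deficits sum to at least $x$.
\end{lemma}
\begin{proof}
In direction $i$, the huge cube $H$ covers an interval $J_i$ of $m-2$ indices.
Call two cells equivalent if, in every direction $i$, their indices are equal or
both lie outside $J_i$. There are $(m-1)^d$ classes, and $(m-2)^d$ of them are
single cells covered by $H$. The other $K$ classes are the blocks. For each
block, there is a non-empty set $D$ of directions in which its indices lie
outside $J_i$, and the block has $2^{|D|}\ge2$ cells.

Assume that some block violates the claim. Then it has no hole, and
\begin{equation}\label{eq:three}
 \text{$H$ and any two cubes of the block have total side length more than }
 m+\sigma .
\end{equation}
From now on, precedence and separation refer to the original packing. Recall
that every such precedence also holds in the rounded packing. We show that each
$i\in D$ has an index $u_i\notin J_i$ such that no cube of the block with index
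$u_i$ in direction $i$ is separated from $H$ in this direction.

Suppose that the indices outside $J_i$ are $1$ and $m$. If neither can serve as
$u_i$, then one cube of the block precedes $H$ and $H$ precedes another one.
This contradicts~\eqref{eq:three}. Suppose next that they are $m-1$ and $m$, and
set $u_i=m-1$. Let $Q$ be a cube of the block with this index and let $Q'$ be
its neighbor with index $m$. Their cells agree in all other directions, so $Q$
must precede $Q'$ in direction $i$. If $Q$ were separated from $H$ in direction
$i$, then $H$ would precede $Q$, which again contradicts~\eqref{eq:three}. The
case of the indices $1$ and $2$ is symmetric.

Now take the cube of the block that has index $u_i$ for every $i\in D$. It is
not separated from $H$ in a direction $i\in D$. It is not separated from $H$ in
a direction $i\notin D$ either, as its index lies in $J_i$. So it overlaps $H$,
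a contradiction.
\end{proof}

\section{Static Hypercube Packing and Strip Packing}

\subsection{The Lower Bound}\label{sec:static}
To use our framework, we construct an instance with $\Theta(N)$ bins that has
two very different packings, such that $O(N/2^L)$ bins worth of cubes decide
which of them is needed. We proceed in three steps:
\begin{enumerate}[label=\roman*)]
\item we describe the instance and its two packings;
\item we introduce prices which show that there is no good compromise between
  them;
\item we switch between the two packings by insertions.
\end{enumerate}

Fix an integer $L\ge5$. Let $n=G\cdot(m^d-(c+1)^d)$ and $N=2^Ln$. The value of
$n$ only serves to make all multiplicities integral. Let
\[
 \delta=\frac{\sigma}{5\cdot2^L},\qquad a_j=5\cdot2^j\delta,\qquad
 b_j=7\cdot2^j\delta .
\]
Note that $a_j<b_j<a_{j+1}$, $a_L=\sigma$ and $b_L<2\sigma$. We only use the
deficits $0$ and $a_j,b_j$ with $0\le j\le L$, and two types of huge cubes. A
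\emph{converter} has excess $a_j$ or $b_j$ with $1\le j\le L$. A \emph{switch}
has excess $84\delta$. By Lemma~\ref{lem:patterns}(b), a converter with excess
$x$ can be packed with $K$ cubes with deficit $x$, or with $2K$ cubes with
deficit $x/2$. A switch can be packed with the deficits $a_4$ and $a_0$, whose
sum is $85\delta$, or with the deficits $b_3$ and $b_2$, whose sum is
$84\delta$.

For $0\le j\le L$, let
\[
 p_j=\frac N{2^j}\sum_{i\in\{0,4\},\,i<j}2^i,\qquad
 q_j=\frac N{2^j}\sum_{i\in\{2,3\},\,i<j}2^i .
\]
In particular, $p_0=q_0=0$, $p_L=17n$ and $q_L=12n$. The \emph{core} consists of
\begin{itemize}
\item $N$ switches,
\item $p_j$ converters with excess $a_j$ and $q_j$ converters with excess $b_j$,
  for $1\le j\le L$, and
\item $2K$ small cubes with deficit $x/2$ for each of these converters, where
  $x$ is its excess.
\end{itemize}
Let $h$ be the number of its huge cubes. As $\sum_jp_j\le2N$ and
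$\sum_jq_j\le2N$, we have $h\le5N$.

\begin{lemma}\label{lem:states}
Add to the core either (A) $17nK$ cubes with deficit $a_L$, or (B) $12nK$ cubes
with deficit $b_L$. In both cases, the result can be completed by plain cubes to
a packing into $h$ bins without holes.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:patterns}(b) to every huge cube. For (A), each converter
with excess $b_j$ gets its $2K$ cubes with deficit $b_{j-1}$. Each converter
with excess $a_j$ gets $K$ cubes with deficit $a_j$. Each switch gets $K$ cubes
with deficit $a_4$ and $K$ cubes with deficit $a_0$. For $j<L$, the number of
cubes with deficit $a_j$ that we use is $K(p_j+N)$ if $j\in\{0,4\}$, and $Kp_j$
otherwise. In both cases, this equals $2Kp_{j+1}$, their number in the core. We
also use $Kp_L=17nK$ cubes with deficit $a_L$. For (B), exchange the roles of
$(a_j,p_j,\{0,4\})$ and $(b_j,q_j,\{2,3\})$.
\end{proof}

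We refer to these packings as \emph{state A} and \emph{state B}. To tell them
apart, call the cubes with deficit $b_3$ \emph{marked} and let
\begin{equation}\label{eq:phi}
 \phi(B)=\min\{\text{number of switches in }B,\ \
   m^{-d}\cdot\text{number of marked cubes in }B\}.
\end{equation}
By the volume bounds of Section~\ref{sec:grid}, this is a mixing function. For a
parameter $r\in[4/3,3/2]$, we define the \emph{prices}
\[
 \psi_r(0)=0,\qquad\psi_r(a_j)=2^j,\qquad\psi_r(b_j)=r2^j\quad(j\le L),
 \qquad\psi_r(\infty)=r2^L .
\]
They are non-decreasing in the deficit. The price $\psi_r(B)$ of a pattern is
the sum of the prices of the deficits of its small cubes and holes.

\begin{lemma}\label{lem:prices}
Let $r\in[4/3,3/2]$ and let $B$ be a pattern.
\begin{enumerate}[label=(\alph*)]
\item If $B$ has a converter with excess $x$, then $\psi_r(B)\ge K\psi_r(x)$.
\item If $B$ has a switch and $k$ marked cubes, then
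  $\psi_{3/2}(B)\ge17K+\frac23k$ and $\psi_{4/3}(B)\ge17K-k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ be the excess of the huge cube. By Lemma~\ref{lem:shell}, each of the
$K$ blocks contains deficits $y\ge y'$ with $y+y'\ge x$. In particular,
$y\ge x/2$.

(a) We show that $\psi_r(y)+\psi_r(y')\ge\psi_r(x)$. This is clear if $y\ge x$.
It is also clear if $y=x/2$, as then $y'=x/2$. Only one value of $y$ lies in
between. If $x=a_j$ and $y=b_{j-1}$, then $y'\ge6\cdot2^{j-2}\delta>a_{j-2}$, so
$y'\ge b_{j-2}$. The two prices sum to at least $\frac34r2^j\ge2^j$. If $x=b_j$
and $y=a_j$, then $y'\ge8\cdot2^{j-2}\delta>b_{j-2}$, so $y'\ge a_{j-1}$. The
two prices sum to at least $\frac32 2^j\ge r2^j$. (For $j=1$, read the formulas
for $a_j$, $b_j$ and $\psi_r$ at the index $-1$. The prices remain
non-decreasing.)

(b) Here $y\ge42\delta$, so $y\ge b_3=56\delta$. If $y=b_3$, then $y'\ge b_2$
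and the block has price at least $12r$. If $y=a_4=80\delta$, then $y'\ge a_0$
and it has price at least $17$. Otherwise $y\ge b_4$, and it has price at least
$16r>17$. For $r=4/3$, every block thus has price at least $16$, and at least
$17$ unless it contains a marked cube. This gives the second inequality. For
$r=17/12$, every block has price at least $17$. Raising $r$ from $17/12$ to
$3/2$ lowers no price and raises the price of each marked cube by $2/3$. This
gives the first inequality.
\end{proof}

The \emph{surplus} $\sur_r(I)$ of an instance is the total price of its small
cubes, minus $K\psi_r(x)$ for each of its converters, where $x$ is the excess of
the converter. The core has surplus $0$. The cubes added in
Lemma~\ref{lem:states} have total price $17KN$ in case (A) and $12rKN$ in
case~(B).

\begin{lemma}\label{lem:budget}
Let $z$ be a fractional packing of an instance $I$ with $N$ switches. Let
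$\lambda$ be its number of holes and let $P\ge0$ be the total price $\psi_{4/3}$
of its patterns without a huge cube, both weighted by $z$. Then
\begin{align}
 \tfrac23m^d\,\Phi(z)&\le\sur_{3/2}(I)-17KN+\tfrac32\,2^L\lambda,\label{eq:up}\\
 m^d\,\Phi(z)&\ge17KN-\sur_{4/3}(I)+P-\tfrac43\,2^L\lambda.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
The sum $\sum_Bz_B\psi_r(B)$ equals the total price of the small cubes of $I$
plus $r2^L\lambda$. By Lemma~\ref{lem:prices}(a), the patterns without a
converter thus have total price at most $\sur_r(I)+r2^L\lambda$. The patterns
with a switch have total weight $N$, and such a pattern $B$ has exactly
$m^d\phi(B)$ marked cubes. All other patterns have $\phi(B)=0$. Summing
Lemma~\ref{lem:prices}(b) over the patterns with a switch gives both
inequalities.
\end{proof}

\begin{theorem}\label{thm:static}
Let $0<\epsilon<2^{-15}$. Every possibly randomized $(1+\epsilon)$-competitive
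algorithm for static $d$-dimensional Hypercube Packing ($d\ge1$) or Hypercube
Strip Packing ($d\ge2$) has amortized migration factor at least
$2^{-23}/\epsilon$.
\end{theorem}
\begin{proof}
Let $L$ be the largest integer with $\epsilon<\eta:=2^{-L-10}$. Then $L\ge5$ and
$2^L\ge2^{-11}/\epsilon$. Let $I_0$ consist of the cubes of state A. For
$t=1,\dots,2^{L-3}$, obtain $I_t$ from $I_{t-1}$ by adding
\begin{itemize}
\item $17n$ converters with excess $a_L$ and $12nK$ cubes with deficit $b_L$, if
  $t$ is odd,
\item $12n$ converters with excess $b_L$ and $17nK$ cubes with deficit $a_L$, if
  $t$ is even.
\end{itemize}
In each step, also add plain cubes until the new cubes cover exactly $m^d$ cells
per new converter. This is possible, as a huge cube leaves $G+K\ge2K$ cells and
$2\cdot12\ge17$.

We can pack $I_t$ with one bin per huge cube and without holes. Each converter
added in some step gets $K$ of the cubes with deficit $a_L$ or $b_L$ from the
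step before (or from $I_0$). The newest such cubes are packed with the core, in
state A for even $t$ and in state B for odd $t$. The plain cubes fill exactly
the remaining cells. The number of bins is $h_t\le5N+17n2^{L-3}\le8N$.

An $\eta$-good fractional packing $z$ of $I_t$ has cost $h_t+E$ with
$E\le8\eta N$, that is, $2^LE\le N/128$. It has $\lambda=Em^d$ holes. For even
$t$, we have $\sur_{3/2}(I_t)=17KN$, so~\eqref{eq:up} gives
\[
 \Phi(z)\le\tfrac94\,2^LE\le\tfrac{3}{128}N .
\]
For odd $t$, we have $\sur_{4/3}(I_t)=16KN$, so~\eqref{eq:low}
and~\eqref{eq:est} give
\[
 \Phi(z)\ge KN/m^d-\tfrac43\,2^LE\ge\tfrac19N-\tfrac3{128}N .
\]
No switches or marked cubes are added, and $\frac19-\frac6{128}\ge\frac1{16}$.
Consecutive instances are thus $(\eta,N/16)$-apart. As the last instance has
volume at most $8N$, Theorem~\ref{thm:framework}(a) yields
$\mu\ge2^{L-3}/(16\cdot24)\ge2^{L-12}\ge2^{-23}/\epsilon$, for bins of dimension
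$d$ and for strips of dimension $d+1$.
\end{proof}

For $d=1$, this is a lower bound for classical Bin Packing with items of size
more than $1/6$. To the best of our knowledge, an amortized lower bound of
$\Omega(1/\epsilon)$ was only known with departures~\cite{GGKW}. For $d=2$, it
shows that the Strip Packing algorithms of~\cite{BDGJK}, with and without
rotations, have optimal migration up to a constant factor even in the static
setting of~\cite{JKKL}, and even if all rectangles are squares.

\subsection{The Upper Bound}\label{sec:upper}
We now show that insertions alone cannot force migration exponential in $d$. In
this subsection, bins have side length $1$ again. We use the phases
of~\cite{BDGJK}, but measure them by a rounded volume. The rounding and the
online packing are those of Epstein and van Stee~\cite{EvS}. We include the
short analysis.

Round each side length up to the nearest number of the form $1/k$ with
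$1\le k<2d$, or $1/(k2^j)$ with $2d\le k<4d$ and $j\ge0$, where $k$ and $j$ are
integers. We call $k$ the \emph{group} of the cube. Let $w(I)$ be the volume of
$I$ after rounding. No side length grows by more than a factor of $2$, so
$\Vol(I)\le w(I)\le2^d\Vol(I)$.

\begin{lemma}\label{lem:weights}
For both problems, $w(I)\le4d\OPT(I)$. Moreover, arriving cubes $J$ can be
packed online into at most $2w(J)+4d$ bins.
\end{lemma}
\begin{proof}
As bins can be stacked, it suffices to prove the first claim for a strip packing
of height $H$. Cubes of a group $k<2d$ have side length more than $1/(k+1)$, so
the interior of their cross-section contains a point of
$\{\frac1{k+1},\dots,\frac k{k+1}\}^{d-1}$. There are thus at most
$(k+1)k^{d-1}H$ of them, and they contribute at most $2H$ to $w(I)$. The volume
of every other cube grows by a factor of at most $(1+\frac1{2d})^d\le2$, so
these cubes contribute at most $2H$ together. Hence $w(I)\le4dH$.

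For the second claim, keep one open bin per group $k$, initially divided into
$k^d$ cubic slots. A rounded cube takes a smallest empty slot that is large
enough. As long as this slot is too large, split it into $2^d$ equal slots and
take one of them. If no slot is large enough, close the bin and open a new one.
Slots of a given size are only created when no empty slot of this size exists. A
closed bin thus has no empty slot of side length $1/k$, and at most $2^d-1$
empty slots of each smaller size. Their total volume is $0$ for $k<2d$ and at
most $k^{-d}\le1/2$ otherwise. So at most $2w(J)$ bins are closed, and fewer
than $4d$ are open.
\end{proof}

\begin{theorem}\label{thm:upper}
For $0<\epsilon\le1$, static $d$-dimensional Hypercube Packing and Hypercube
Strip Packing have deterministic $(1+\epsilon)$-competitive algorithms with
amortized migration factor $O(d^2/\epsilon)$. They run in polynomial time for
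fixed $d$ and $\epsilon$.
\end{theorem}
\begin{proof}
Let $\theta=\epsilon/(16d)$. Pack arriving cubes into new bins by
Lemma~\ref{lem:weights}. In the strip, stack these bins on top of the packing.
As soon as $w(I)$ exceeds $1+\theta$ times its value at the last repacking
(initially $0$), repack everything with an offline scheme of asymptotic ratio
$1+\epsilon/2$ \cite{BCKS,Harren}.

Competitiveness: The cubes $J$ inserted since the last repacking satisfy
$2w(J)\le2\theta w(I)\le\frac\epsilon2\OPT(I)$. As the optimum never decreases,
the total cost is at most $(1+\epsilon)\OPT(I)$ plus a constant.

Migration factor: Let $V$ be the volume inserted so far. Number the repackings
$i=0,1,\dots$, starting with the most recent one. At repacking $i$, the rounded
volume was at most $2^dV(1+\theta)^{-i}$, and the real volume was at most $V$.
As $(1+\theta)^{1/\theta}\ge2$, the total migration is at most
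\[
 V\sum_{i\ge0}\min\{1,\,2^d(1+\theta)^{-i}\}
 \le V\Bigl(\Bigl\lceil\frac d\theta\Bigr\rceil+\frac{1+\theta}\theta\Bigr)
 =O(d^2/\epsilon)\cdot V.\qedhere
\]
\end{proof}

\section{Dynamic Hypercube Packing and Strip Packing}
We return to the cubes of Section~\ref{sec:grid}. To gain the factor $2^d$, the
only cubes that repeatedly arrive and depart will be big cubes. They have almost
no volume, but they exclude medium cubes from their bins. Without big cubes, it
pays to spread the medium cubes as in Lemma~\ref{lem:patterns}(d). With enough
big cubes, the medium cubes have to be concentrated.

\subsection{Constant Accuracy}
This effect alone already gives a lower bound of $\Omega(2^d)$.

\begin{lemma}\label{lem:constant}
For every $d\ge1$, there are $(1/19,1/30)$-apart instances $I\subseteq I'$ such
that $I'\setminus I$ consists of four big cubes.
\end{lemma}
\begin{proof}
Let $\rho=(1-1/m)^d$. By Bernoulli's inequality, $\rho\ge1/2$ and
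$1/\rho\ge1+\frac d{2d+2}\ge\frac54$. Let $I$ be the content of two bins as in
Lemma~\ref{lem:patterns}(d). It has $2^d$ medium cubes and $(2-\rho)m^d$ plain
cubes, and $\OPT(I)\le2$. Add four big cubes to obtain $I'$. By
Lemma~\ref{lem:patterns}(a) and~\eqref{eq:est}, their bins have room for at
least $\frac85m^d$ plain cubes. The medium cubes fit into one more bin, so
$\OPT(I')\le5$.

For a pattern with $f2^d$ medium cubes and $gm^d$ plain cubes, let
$\phi=\min\{f,g\}$. This is a mixing function. Counting cells gives
$\rho f+g\le1$. Lemma~\ref{lem:medium} gives $g\le(1+1/m)^d(1-f)$, which implies
both $f+\rho g\le1$ and $g\le\frac53(1-f)$. Hence
\[
 f+g\le1+(1-\rho)\phi\qquad\text{and}\qquad\phi\le\tfrac53(1-f).
\]
Let $z$ and $z'$ be $\eta$-good for $I$ and $I'$. Summing the first inequality
over $z$ gives $3-\rho\le2+2\eta+(1-\rho)\Phi(z)$, so $\Phi(z)\ge1-10\eta$. In
$z'$, the patterns with a big cube have weight $4$, so those with a medium cube
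have weight at most $1+5\eta$. Summing the second inequality over the latter
gives $\Phi(z')\le\frac{25}3\eta$. For $\eta=1/19$, the difference is at least
$2/57\ge1/30$.
\end{proof}

\subsection{Arbitrary Accuracy}
We now combine this effect with the core of Section~\ref{sec:static}.
Concentrated medium cubes leave gaps that only cubes with deficit at least
$\sigma=a_L$ can fill. The arrival of big cubes thus draws the cubes with
deficit $a_L$ away from the core. In state A, their removal leaves $17nK$ holes,
while state B only needs $12nK$ holes. Hence the whole core has to change its
state.

\begin{lemma}\label{lem:dynamic}
For all $d\ge1$ and $L\ge5$, there are $(2^{-L-10},N/16)$-apart instances
$I\subseteq I'$ such that $I'\setminus I$ consists of at most $73N/2^L$ big
cubes.
\end{lemma}
\begin{proof}
Let $\eta=2^{-L-10}$ and define the integers
\[
 n_M=\frac{17nK}G\le17n,\qquad
 n_B=\frac{n_Mm^d+12nK}{m^d-(c+1)^d}\le\frac52\cdot29n\le73n,
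\]
where we used~\eqref{eq:est}. Let $I$ consist of the cubes of state A and of the
content of $2n_M$ bins as in Lemma~\ref{lem:patterns}(d). Add $n_B$ big cubes to
obtain $I'$. Both instances have $2^dn_M$ medium cubes and surplus $17KN$ for
every $r$. We use the mixing function~\eqref{eq:phi}.

The instance $I$: By construction, $I$ can be packed into $h+2n_M\le8N$ bins
without holes. An $\eta$-good fractional packing $z$ thus has cost $h+2n_M+E$
with $2^LE\le N/128$, and it has $Em^d$ holes. By~\eqref{eq:up},
\[
 \Phi(z)\le\tfrac94\,2^LE\le\tfrac3{128}N .
\]

A packing of $I'$: Pack the core in state B, but leave out the $12nK$ cubes with
deficit $b_L$. Pack the medium cubes and the $17nK=n_MG$ cubes with deficit
$a_L$ into $n_M$ bins by Lemma~\ref{lem:patterns}(c). Pack each big cube by
Lemma~\ref{lem:patterns}(a). By the choice of $n_B$, this packing covers
\[
 (h+n_M+n_B)m^d-12nK=(h+2n_M)m^d+n_B(c+1)^d
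\]
cells. The right-hand side is the number of cells covered by the cubes of $I'$,
so the packing uses exactly the plain cubes of $I'$. It has $12nK$ holes and
$h+n_M+n_B\le5N+90n\le8N$ bins.

The instance $I'$: An $\eta$-good fractional packing $z'$ thus has cost
$h+n_M+n_B+E'$ with $2^LE'\le N/128$, and it has $\lambda=12nK+E'm^d$ holes. The
patterns with a huge or big cube have total weight $h+n_B$ and contain no medium
cube. Hence the patterns with a medium cube have total weight $n_M+\xi$ for some
$\xi\le E'$. If such a pattern $B$ has $2^d-k_B$ medium cubes, then counting the
medium cubes gives $\sum_Bz'_Bk_B=2^d\xi$. In particular, $\xi\ge0$. By
Lemma~\ref{lem:medium}, the pattern $B$ has at least
\[
 m^d-(2^d-k_B)c^d-k_B(c+1)^d\ \ge\ G-k_B(c+1)^d
\]
cells with deficit at least $\sigma$, holes included. Each of them has price at
least $2^L$. The quantity $P$ of Lemma~\ref{lem:budget} therefore satisfies
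\[
 P\ \ge\ 2^L\bigl(n_MG-\xi(m+1)^d\bigr)\ \ge\ 17KN-\tfrac53\,2^LE'm^d .
\]
We also have $\frac43\,2^L\lambda=16KN+\frac43\,2^LE'm^d$ and
$\sur_{4/3}(I')=17KN$. Now~\eqref{eq:low} gives
$m^d\Phi(z')\ge KN-3\cdot2^LE'm^d$, and so
\[
 \Phi(z')\ge\tfrac19N-\tfrac3{128}N\ge\Phi(z)+\tfrac1{16}N.\qedhere
\]
\end{proof}

We can now apply our framework to conclude the main theorem.

\begin{theorem}\label{thm:dynamic}
Let $0<\epsilon\le1/20$. Every possibly randomized $(1+\epsilon)$-competitive
algorithm for dynamic $d$-dimensional Hypercube Packing ($d\ge1$) or Hypercube
Strip Packing ($d\ge2$) has amortized migration factor at least
$2^{-27}\cdot2^d/\epsilon$. For these $\epsilon$, the optimal amortized
migration factor of both problems is thus $\Theta(2^d/\epsilon)$.
\end{theorem}
\begin{proof}
Recall that a big cube has volume at most $3\cdot2^{-d}$. If
$\epsilon\ge2^{-15}$, then Lemma~\ref{lem:constant} and
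Theorem~\ref{thm:framework}(b) give
\[
 \mu\ge\frac{1/30}{3\cdot4\cdot3\cdot2^{-d}}\ge2^{d-11}\ge2^{d-26}/\epsilon .
\]
If $\epsilon<2^{-15}$, let $L\ge5$ be the largest integer with
$\epsilon<2^{-L-10}$. Then Lemma~\ref{lem:dynamic} and
Theorem~\ref{thm:framework}(b) give
\[
 \mu\ge\frac{N/16}{3\cdot73N2^{-L}\cdot3\cdot2^{-d}}\ge2^{d+L-14}
 \ge2^{d-25}/\epsilon .
\]
Both bounds hold for bins of dimension $d$ and for strips of dimension $d+1$.
This shift loses another factor of $2$ for the strip. The matching upper bound
is Theorem~\ref{thm:known}.
\end{proof}

We are not aware of an earlier lower bound on the migration factor of these
problems that grows with the dimension. As hypercubes are special
hyperrectangles, the lower bound also applies to $(1+\epsilon)$-competitive
packing of hyperrectangles into bins or into a strip, with or without rotations
by 90 degrees.

\begin{remark}
Some upper limit on $\epsilon$ is necessary in Theorem~\ref{thm:dynamic}. For
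cubes of side length at most $1/2$, the rounding of Section~\ref{sec:upper}
satisfies $w(J)\le(3/2)^d\Vol(J)$. On these cubes, Lemma~\ref{lem:weights} thus
gives a flexible algorithm with ratio $2(3/2)^d$. Apply the framework
of~\cite{BDGJK} to them, and give each larger cube its own bin. This yields
ratio $2+\epsilon$ for dynamic Hypercube Packing with migration factor
$O((3/2)^d/\epsilon)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BCKS} N.~Bansal, J.~R. Correa, C.~Kenyon, and M.~Sviridenko.
Bin packing in multiple dimensions: Inapproximability results and approximation
schemes. \emph{Math. Oper. Res.}, 31(1):31--49, 2006.

\bibitem{BDGJK} S.~Berndt, V.~Dreismann, K.~Grage, K.~Jansen, and I.~Knof.
Robust online algorithms for dynamic problems. arXiv:1905.07986, 2019.

\bibitem{BJK} S.~Berndt, K.~Jansen, and K.-M. Klein.
Fully dynamic bin packing revisited. In \emph{APPROX/RANDOM}, 2015.
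arXiv:1411.0960.

\bibitem{BJL} S.~Berndt, K.~Jansen, and A.~Lassota.
Tightness of sensitivity and proximity bounds for integer linear programs.
In \emph{SOFSEM}, 2021.

\bibitem{EL09} L.~Epstein and A.~Levin.
A robust APTAS for the classical bin packing problem.
\emph{Math. Program.}, 119, 2009.

\bibitem{EL13} L.~Epstein and A.~Levin.
Robust approximation schemes for cube packing. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem{EvS} L.~Epstein and R.~van Stee.
Optimal online algorithms for multidimensional packing problems.
\emph{SIAM J. Comput.}, 35, 2005.

\bibitem{FS} S.~P. Fekete and J.~Schepers.
A general framework for bounds for higher-dimensional orthogonal packing
problems. \emph{Math. Methods Oper. Res.}, 60, 2004.

\bibitem{FFGGKRW} B.~Feldkord, M.~Feldotto, A.~Gupta, G.~Guruganesh, A.~Kumar,
S.~Riechers, and D.~Wajc.
Fully-dynamic bin packing with little repacking. In \emph{ICALP}, 2018.

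\bibitem{GGKW} A.~Gupta, G.~Guruganesh, A.~Kumar, and D.~Wajc.
Fully-dynamic bin packing with limited repacking. arXiv:1711.02078, 2017.

\bibitem{Harren} R.~Harren.
Approximation algorithms for orthogonal packing problems for hypercubes.
\emph{Theoret. Comput. Sci.}, 410, 2009.

\bibitem{JKKL} K.~Jansen, K.-M. Klein, M.~Kosche, and L.~Ladewig.
Online strip packing with polynomial migration. In \emph{APPROX/RANDOM}, 2017.
arXiv:1706.04939.

\bibitem{KMW} Y.~Kohayakawa, F.~K. Miyazawa, and Y.~Wakabayashi.
A tight lower bound for the online bounded space hypercube bin packing problem.
\emph{Discrete Math. Theor. Comput. Sci.}, 23, 2021.

\bibitem{SSS} P.~Sanders, N.~Sivadasan, and M.~Skutella.
Online scheduling with bounded migration. \emph{Math. Oper. Res.}, 34, 2009.
\end{thebibliography}

\end{document}
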